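# Truthful Auctions from Additive Integrality Gaps in Packing Markets: An Algorithm and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clouds that trade virtual machines can often be scheduled to within a few jobs of a linear programming (LP) optimum. Zhao, Wu and Li proposed converting such an additive guarantee into a truthful-in-expectation auction whose ratio tends to one as the market grows. We determine how much any conversion can keep in general packing markets, where a cloud may misreport several bids together. Suppose an algorithm always comes within $C$ times the largest weight of the LP optimum. The Lavi–Swamy auction then obtains a $1/(C+1)$ fraction of that optimum. For every fixed integer $C\ge1$, we obtain $1/2-\epsilon$ in expected polynomial time, once the optimum is a large multiple of the largest bid. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no efficient auction improves the constant $1/2$, even for $C=1$, when bids may range over a polynomial factor. Under the same assumption, when $C$ may grow, none guarantees $C^{-1+\epsilon}$, even with three bid values and an optimum above any fixed power of $C$. The hard markets add public, efficiently testable admission rules to the capacity constraints. The lower bounds are not restricted to black-box conversions.

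## I. Introduction

A federation of IaaS clouds saves money by moving jobs to members with cheap idle virtual machines (VMs). When jobs are small relative to data centers, rounding a fractional schedule wastes little. Scheduling algorithms therefore tend to have *additive* guarantees, whose relative error vanishes as the market grows. An auctioneer would like to keep this property while making truthful bidding optimal.

Zhao, Wu and Li [1] propose a way to do so. They rewrite their additive error as a fraction $\delta$ of the LP optimum, scale the optimal fractional allocation by $1-\delta$, and decompose it into a lottery by the method of Lavi and Swamy [2].

That lottery need not exist. Take two sellers with $3$ and $2N$ VMs and zero asks, and $N+2$ jobs that each bid $1$ for two VMs. Every LP optimum places $3/2$ jobs at the first seller, while an integral allocation places at most one. Decomposition thus requires $\delta\ge1/3$, whereas the $\delta$ of [1] tends to zero with $N$. For plain capacity constraints, one can instead hold back a few VMs at each seller and round as in [3], [4]. That repair depends on the form of the constraints. We ask how much the additive guarantee itself provides.

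Consider any packing market with a polynomial-time algorithm that loses at most $C$ times the largest weight against the LP. A cloud may misreport any number of its bids. We prove three results, the first two assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

First, when $C$ may grow, the fraction $1/(C+1)$ that follows from [2] is optimal up to a factor $C^\epsilon$ (Theorem 5). This holds with bids in $\{0,\frac12,1\}$, even if the auction only has to perform when $\delta$ is below an arbitrary fixed inverse power of $C$. Allowing a cloud to gain $\eta$ by lying changes the answer to $(1+\eta)/(1+C)$, again up to a factor $O(C^\epsilon)$.

Second, an algorithm that loses *one job* can leave every efficient truthful auction losing essentially half of the surplus, when bids range over a polynomial factor (Theorem 6).

Third, for every fixed $C$, an exactly truthful auction with expected polynomial running time keeps $1/2-\epsilon$ of the surplus once $\delta$ is small enough (Theorem 9). Under the complexity assumption, the optimal large-market ratio is therefore exactly $1/2$ for every fixed $C\ge1$.

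The lower bounds use admission rules in addition to capacities. They limit the general conversion, and do not apply to the plain winner determination problem of [1].

Sec. II discusses earlier work and Sec. III defines the model. Sec. IV builds the admission rules, and Sec. V derives the lower bounds. Sec. VI gives the auction for fixed $C$, and Sec. VII concludes. Full proofs are in the appendices.

## II. Related Work

Lavi and Swamy [2], using a decomposition of Carr and Vempala [5], preserve any *multiplicative* guarantee against a packing LP. Dughmi and Roughgarden [6] preserve an FPTAS for packing problems. An additive guarantee lies outside the second result, and the first extracts only $1/(C+1)$ from it.

Chawla *et al.* [7] rule out general black-box conversions for single-parameter agents. Pass and Seth [8] extend this to known feasibility constraints, assuming one-way functions. Banihashem *et al.* [9] prove an additive loss in prior-expected welfare for downward-closed single-parameter problems. Closest to our lower bounds, Gergatsouli *et al.* [10] prove a polynomial loss for one additive buyer, given an arbitrary allocation oracle and an unknown downward-closed constraint. We borrow their plan of comparing two bids, each of which hides something about the other. Here the constraint and the algorithm are public, and the algorithm has an LP guarantee on every input.

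Dobzinski and Vondrák [11] rule out good truthful auctions for succinct submodular valuations unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Combining list decoding, Unique-SAT and advice for this purpose is their idea. Our valuations are additive, and the hardness sits in the constraints.

Our auction uses the decomposition property of Lasserre relaxations due to Karlin *et al.* [12], and the exact sampling technique of Dughmi *et al.* [13]. We know of no earlier tight bounds in terms of an additive integrality gap.

## III. Model and Notation

### A. Markets and Verifiers

A market has $n$ possible *trades*, each placing a buyer's job at a seller. The family $\mathcal F$ of feasible sets of trades is closed under subsets and contains all singletons. An explicit rational packing polytope $P\subseteq[0,1]^n$ contains their indicator vectors.

Values and costs lie in $[0,1]$ and are multiples of a public rational unit $\beta$. The surplus $b_l$ of trade $l$ is its value minus its cost.

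| Symbol | Meaning |
|---|---|
| $b(X)$ | $\sum_{l\in X}b_l$ |
| $b_{\max}$ | $\max\{0,b_1,\dots,b_n\}$ |
| $b^+$ | coordinatewise positive part of $b$ |
| $\mathrm{LP}(b)$ | $\max_{x\in P}b\cdot x$ |
| $\mathbf 1_X$ | indicator vector of $X$ |

For an integer $C\ge1$, a **$C$-verifier** is a deterministic polynomial-time algorithm that, for every rational $w\ge0$, returns $A(w)\in\mathcal F$ with
$$w(A(w))\ge \mathrm{LP}(w)-Cw_{\max}.\tag{1}$$

### B. Auctions

An auction receives the market description and the reports. In expected polynomial time, it outputs a feasible set $X$ and payments. It has **ratio $\rho$ at depth $K$** if $\mathbb E\,b(X)\ge\rho\,\mathrm{LP}(b)$ whenever $\mathrm{LP}(b)\ge Kb_{\max}$. On such inputs the verifier has ratio at least $1-C/K$.

An auction is **$\eta$-truthful** if no cloud can raise its expected quasilinear utility by more than $\eta$ by changing its reports, whatever the others report. *Truthful* means $\eta=0$. The agents are clouds, as in the description of the market in [1]. The formal definition in [1] changes only one bid at a time, and our lower bounds do not cover that weaker requirement.

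Our hard markets have one buyer and zero costs. Let bids $b,b'$ give expected allocations $x,x'$. Adding the two incentive constraints cancels the payments and yields
$$(b'-b)\cdot(x'-x)\ge-2\eta.\tag{2}$$
The lower bounds use no other incentive property.

We use the decomposition theorem in the following form.

**Decomposition [2], [5].** *Let $u\ge0$ be rational. Suppose a polynomial-time algorithm finds, for every rational $w\ge0$, a set $X\in\mathcal F$ with $w(X)\ge w\cdot u$. Then a lottery over $\mathcal F$ with marginals $u$ can be computed in polynomial time.*

**Claim 1. [Baseline]** *Given a $C$-verifier and a rational $\eta\in[0,C]$, there is an $\eta$-truthful auction with expected surplus at least $\frac{1+\eta}{1+C}\mathrm{LP}(b)-\eta b_{\max}$.*

The auction randomizes between the Lavi–Swamy auction and the verifier. Claims 1–4 are proved in Appendix A.

## IV. The Admission Rule Framework

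We build a rule that rejects a set of jobs when their names reveal a satisfying input of a public circuit.

### A. Encoding Strings in Jobs

We need the code of Parvaresh and Vardy [14], analyzed as by Guruswami *et al.* [15].

**Claim 2. [List Recovery]** *Fix an integer $r\ge1$. For $L,s\ge2$ there are an alphabet $\Sigma$ of size at most $(2s)^r$ and a map $\mathrm{Enc}:\{0,1\}^L\times[s]\to\Sigma$ with the following property. Given $Y\subseteq[s]\times\Sigma$ with $|Y|<L^r$, one can list all $\sigma$ such that $(a,\mathrm{Enc}(\sigma,a))\in Y$ for at least $rL^2$ values of $a$. Encoding and listing take deterministic time $\mathrm{poly}(s,L)$.*

Fix constants $k\ge2$ and $d\ge1$. Let $G$ be a $k$-uniform hypergraph on $[\nu]$. A vertex set is *independent* if it contains no edge. There are $s=\mathrm{poly}(\nu)$ *slots*, and slot $a$ carries vertex labels $v_1(a),\dots,v_d(a)$. Put $L=\nu^k$, choose a constant $r$ with $L^r>ds$, and put $h=rL^2$.

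The possible jobs form the set $\mathcal J=[s]\times\Sigma^d$, which has polynomial size. Each job needs one VM.

**Triggering.** Let $X\subseteq\mathcal J$ have at most $s$ jobs. We say that $X$ *exposes* $\sigma\in\{0,1\}^L$ at vertex $v$ if Claim 2 lists $\sigma$ for
$$Y_v=\{(a,y_i):(a,y_1,\dots,y_d)\in X,\ v_i(a)=v\}.$$
A string at $v$ is read as one $\nu$-bit piece $\sigma[e]$ for each edge $e\ni v$, followed by padding. For a circuit $\chi$ with $\nu$ inputs, $X$ *triggers* $\chi$ if there are an edge $e$ and strings $\sigma_v$ exposed at its vertices such that
$$\chi\Big(\bigoplus_{v\in e}\sigma_v[e]\Big)=1.$$

**Sharing.** We use standard XOR secret sharing along the edges. To share $z\in\{0,1\}^\nu$, choose the pieces $(\sigma_v[e])_{v\in e}$ uniformly subject to having XOR $z$, independently for each edge. Pad with zeros. Define
$$T=\{(a,\mathrm{Enc}(\sigma_{v_1(a)},a),\dots,\mathrm{Enc}(\sigma_{v_d(a)},a)):a\in[s]\}.$$
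For an independent set $I$, let $S\subseteq T$ consist of the jobs whose slot labels all lie in $I$. Let $U(X)$ be the set of vertices $v$ at which $X$ exposes the share $\sigma_v$.

**Claim 3. [Properties of the Rule]**

*(a) Triggering is monotone in $X$ and decidable in polynomial time. No singleton triggers a circuit.*

*(b) For fixed $G$ and $I$, the distribution of $S$ does not depend on $z$.*

*(c) If $\chi(z)=1$ and $X$ does not trigger $\chi$, then $U(X)$ is independent, and all but at most $\nu h$ jobs of $X\cap T$ have all their labels in $U(X)$.*

Thus a bid for $S$ reveals nothing about $z$. A bid for $T$ reveals $z$ but nothing about $I$, and serving much of $T$ requires finding a large independent set.

### B. From Auctions to Independent Sets

Fix thresholds $\nu_0<\nu_1$, with $\nu_1$ an integer. Call $G$ *planted* if it has an independent set of size $\nu_1$, and fix one such set $I(G)$. A circuit *solves* $G$ if, on input $G$, it outputs an independent set of size greater than $\nu_0$.

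Let $2\le m\le\mathrm{poly}(\nu)$. A list $\Phi=(\chi_1,\dots,\chi_m)$ of $\nu$-input circuits, each of size at most $\nu^{k+1}$, is *valid* if at most one of them is satisfiable.

**Claim 4. [Scores]** *Suppose that for all large $\nu$ and every distribution $\mu$ on planted hypergraphs, there are scores $\alpha_j(\Phi)$ and thresholds $\alpha,\alpha'$ with $\alpha-\alpha'\ge1/\mathrm{poly}(\nu)$. Each score is the mean output, on input $\Phi$, of a random polynomial-size circuit with outputs in $[0,1]$. Suppose that for every valid $\Phi$:*

*(i) $\max_j\alpha_j(\Phi)\ge\alpha$;*

*(ii) if $\chi_j$ is satisfiable and $\alpha_j(\Phi)\ge\alpha'$, then some polynomial-size circuit solves $G\sim\mu$ with probability at least $1/\mathrm{poly}(\nu)$.*

*If these polynomials do not depend on $\mu$, then polynomial-size circuits solve all planted hypergraphs.*

In our applications, a score measures how much service the auction gives to the jobs governed by $\chi_j$. A high score for the satisfiable circuit yields an independent set through (2). If that score is always low, the scores identify an unsatisfiable circuit in any valid list, which is enough to solve Unique-SAT.

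## V. Lower Bounds for Truthful Conversion

Both classes of markets below are restricted to valid lists. This promise is what makes (1) hold, and the auction need not work outside it.

### A. A Growing Gap

**Theorem 5. [Growing Gap]** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Fix $\epsilon\in(0,1)$ and an integer $c\ge2$. There is a class of one-buyer packing markets with a polynomial-time feasibility test and a $C$-verifier, with $C$ unbounded over the class, for which the following holds. For every function $\eta=\eta(C)\ge0$, no $\eta$-truthful auction has ratio $(1+\eta)C^{-1+\epsilon}$ at depth $C^c$ on all sufficiently large markets of the class. This holds even with bids in $\{0,\frac12,1\}$.*

**The Market.** Put $\xi=\epsilon/3$, $k=2$ and $d=\lceil6/\xi\rceil$. Use $s=\nu^d$ slots, labeled by all $d$-tuples of vertices, and put $m=s^c$. A market is described by graphs $G_1,\dots,G_m$ and a valid list $\Phi$.

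There are $m$ sellers. Seller $j$ has $s$ VMs and its own copy of $\mathcal J$. It accepts any set of at most $s$ of these jobs that does not trigger $\chi_j$ with respect to $G_j$. The polytope $P$ imposes only the capacities.

**The Verifier.** Take the $s$ heaviest jobs at each seller, which solves the LP. At most one seller's set triggers its circuit, and we discard that set. Hence (1) holds with $C=s$.

All sellers but at most one accept every set within capacity. The auction cannot tell which seller is the exception, so truthfulness forces it to withhold service throughout the market. The proof is in Appendix B. By Claim 1, the bound is tight up to a factor $O(C^\epsilon)$ for $0\le\eta\le C$.

### B. A Gap of One Job

**Theorem 6. [Unit Gap]** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For every $\epsilon\in(0,\frac12]$ there is a class of one-buyer packing markets, with a polynomial-time feasibility test and a $1$-verifier, on which no truthful auction has ratio $\frac12+\epsilon$ at any constant depth. The nonzero bids lie between $1/\mathrm{poly}(n)$ and $1$.*

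**The Market.** Put $\xi=\epsilon/8$. By Dinur *et al.* [16], there is a constant $k$ for which it is NP-hard to distinguish $k$-uniform hypergraphs with an independent set of size at least $(1-\xi)\nu$ from those with none larger than $\xi\nu$.

Take $d=1$ and $s=\nu^{2k+2}$, with each vertex labeling $s/\nu$ slots. Put
$$\nu_0=\xi\nu,\qquad \nu_1=\lceil(1-\xi)\nu\rceil,\qquad m=\nu_1s/\nu.$$
A market is described by one hypergraph $G$ and a valid list $\Phi$. One seller hosts up to $s$ jobs of $\mathcal J$. Another has room for $m$ further jobs, called *markers*. Marker $j$ may run only if the chosen jobs of $\mathcal J$ do not trigger $\chi_j$. Again $P$ imposes only the capacities.

**The Verifier.** Take the $s$ heaviest jobs of $\mathcal J$ and all markers. Drop the forbidden marker, if there is one. Hence (1) holds with $C=1$.

Consider a buyer who values the exceptional marker as highly as all of $T$. An efficient auction can give it essentially only one of the two. Any auction with ratio above $1/2$ would offer that buyer a better outcome at another bid. The proof is in Appendix C.

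## VI. An Optimal Auction for a Fixed Gap

For fixed $C$, we can run the verifier on all small sets and use the answers to tighten $P$ before reading any bid.

### A. A Range That Does Not Depend on the Bids

Fix a rational $\epsilon\in(0,1)$ and put $t=\lceil C/\epsilon\rceil$. Let $\mathcal D$ consist of the empty set, the singletons, and every set of size at most $2t$ contained in some $A(\mathbf 1_Z)$ with $|Z|\le2t(C+1)$. This is a downward-closed subfamily of $\mathcal F$, computable in polynomial time.

Let $\mathcal K$ be the set of vectors $(y_Y)_{Y\in\mathcal D}$ with entries in $[0,1]$ such that
$$y_\emptyset=1,\qquad (y_{\{l\}})_{l\in[n]}\in P,\qquad (y_{Y\cup Z})_{|Y|,|Z|\le t}\succeq0,$$
where $y_Y=0$ for $Y\notin\mathcal D$. Let $R$ be the projection of $\mathcal K$ onto the singleton coordinates.

**Claim 7. [The Range Is Large]** *For every $b$, $\max_{y\in R}b\cdot y\ge\mathrm{LP}(b)-(2t+1)Cb_{\max}$.*

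**Claim 8. [Rounding]** *For every rational $w\ge0$, one can compute in polynomial time a set $X\in\mathcal F$ with $w(X)\ge w_{\max}$ and $(2+\epsilon)w(X)\ge\max_{y\in R}w\cdot y$.*

For Claim 8, we cut the weights at a threshold. A single member of $\mathcal D$ covers the part above it, and the verifier covers the part below it with little loss. Both claims are proved in Appendix D.

### B. The Auction and Its Properties

**Algorithm 1: Truthful Auction for a Fixed Gap**

1. Construct $\mathcal D$ and $R$. Put $\rho=1/(2+3\epsilon)$.
2. Let $y^*$ maximize $\Psi(y)=b\cdot y-\frac\beta n\|y\|_2^2$ over $R$.
3. Compute a rational $u$ with $y^*_l<u_l\le y^*_l+2\epsilon/n$ for all $l$.
4. Decompose $\rho u$ using Claim 8, and draw a set from the lottery.
5. Keep each drawn trade $l$ with probability $y^*_l/u_l$.
6. Charge each cloud, in expectation, $\rho$ times its VCG payment for $\Psi$.

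**Theorem 9. [Ratio One Half]** *Fix an integer $C\ge1$ and a rational $\epsilon\in(0,1)$. On packing markets with a $C$-verifier, Algorithm 1 runs in expected polynomial time, is truthful, and is individually rational in expectation. It has ratio $\frac{1-\epsilon}{2+3\epsilon}\ge\frac12-\frac54\epsilon$ at depth $((2t+1)C+1)/\epsilon=O(C^2/\epsilon^2)$.*

The exponent of the running time depends on $C$ and $\epsilon$. We do not claim budget balance. The proof is in Appendix E.

## VII. Conclusions

We studied the conversion of additive LP guarantees into truthful auctions for general packing markets whose agents control several bids. Assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, the best large-market ratio is $1/2$ for every fixed gap $C\ge1$, and is $1/C$ up to a factor $C^\epsilon$ when the gap grows. A ratio tending to one, as sought in [1], must therefore use further structure in the constraints or the bids. The case of a fixed gap with nonzero bids confined to a constant range remains open.

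## Appendix A: Proofs of Claims 1–4

**Claim 1.** By (1), the better of $A(w)$ and the heaviest single trade has weight at least $\mathrm{LP}(w)/(C+1)$. So an LP optimum divided by $C+1$ can be decomposed. With the fractional VCG payments divided by $C+1$, this gives a truthful auction of surplus $\mathrm{LP}(b)/(C+1)$.

A second auction outputs the trades of $A(b^+)$ that have positive surplus, and pays each cloud the others' reported net value. A cloud's utility is then the surplus computed from its own true values and the others' reports. Truthful reporting maximizes this to within $C$.

Run the second auction with probability $\eta/C$, and the first otherwise. The mixture is $\eta$-truthful, and its surplus is at least
$$\Big(1-\frac\eta C\Big)\frac{\mathrm{LP}(b)}{C+1}+\frac\eta C\big(\mathrm{LP}(b)-Cb_{\max}\big)=\frac{1+\eta}{1+C}\mathrm{LP}(b)-\eta b_{\max}.\qquad\blacksquare$$

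**Claim 2.** Let $q$ be the least power of two with $q\ge s$, and identify $[s]$ with a subset of $\mathbb F_q$. Take an irreducible $E\in\mathbb F_q[Z]$ of degree $L$. Read $\sigma$ as the coefficients of a polynomial $f$ of degree less than $L$. Put $f_i=f^{L^i}\bmod E$ and
$$\mathrm{Enc}(\sigma,a)=(f_0(a),\dots,f_{r-1}(a)).$$

Since $|Y|<L^r$, linear algebra gives a nonzero $r$-variate polynomial $Q$, of degree less than $L$ in each variable, that vanishes on every symbol occurring in $Y$. The polynomial $Q(f_0,\dots,f_{r-1})$ has degree less than $rL^2$. If $\sigma$ has $rL^2$ agreements with $Y$, this polynomial is zero.

Then $f$ is a root, in the field $\mathbb F_q[Z]/E$, of $Q(W,W^L,\dots,W^{L^{r-1}})$. This univariate polynomial is nonzero and has degree less than $L^r$. Find its roots and test each one. In characteristic two, constructing $E$ and finding roots take deterministic polynomial time. ∎

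**Claim 3.** (a) Adding jobs only enlarges the sets $Y_v$. Each has at most $ds<L^r$ elements, so Claim 2 lists the exposed strings. Since $k$ is constant, all combinations on all edges can be tested. A singleton occupies one slot and exposes nothing.

(b) The set $S$ is determined by $(\sigma_v)_{v\in I}$. Each edge has at most $k-1$ vertices in $I$, and any $k-1$ of its pieces are independent and uniform.

(c) An edge inside $U(X)$ would reconstruct $z$ and trigger $\chi$. If $v\notin U(X)$, fewer than $h$ jobs of $X\cap T$ have $v$ as a label. Sum over these vertices. ∎

**Claim 4.** Fix $\mu$. We first show that some polynomial-size circuit solves $G\sim\mu$ with inverse-polynomial probability. If the premise of (ii) ever holds, this is immediate. Otherwise, a satisfiable member of a valid list always has score below $\alpha'$.

There are $2^{\mathrm{poly}(\nu)}$ lists. By Hoeffding's inequality and a union bound, polynomially many fixed samples of the random circuits estimate all scores to within $(\alpha-\alpha')/3$. By (i), the member with the largest estimate is unsatisfiable. So a polynomial-size *selector* finds an unsatisfiable member of every valid list.

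Let $\chi$ have exactly one satisfying input $z$. We find $z$ bit by bit, keeping fewer than $m$ candidate prefixes of equal length. Extend each candidate in both ways. While at least $m$ candidates remain, take $m$ of them, restrict $\chi$ to each, and discard the candidate chosen by the selector. These lists are valid provided the restricted circuits have size at most $\nu^{k+1}$, so the prefix of $z$ is never discarded. After $\nu$ rounds, test the survivors.

Given a planted $G$, let $\chi$ accept the indicators of independent sets of size $\nu_1$ that also satisfy a random system of affine equations over $\mathbb F_2$. By Valiant and Vazirani [17], a suitable random system of $O(\nu)$ equations isolates one member of any nonempty set with probability $\Omega(1/\nu)$. The restricted circuits have size $O(\nu^k)$. Fixing the best system for $\mu$ gives the required circuit.

Finally, apply this conclusion repeatedly, with $\mu$ uniform on the planted hypergraphs not yet solved. There are at most $2^{\nu^k}$ of them, and each round removes an inverse-polynomial fraction. So polynomially many circuits solve them all. Their outputs can be checked, so they combine into one circuit. ∎

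**Running time.** To use an auction inside a circuit, we cut off long runs. By Markov's inequality, this changes probabilities by an arbitrarily small inverse polynomial. The gap $\alpha-\alpha'$ and the success probabilities below absorb that error, so we omit it.

## Appendix B: Proof of Theorem 5

Suppose an $\eta$-truthful auction has ratio $\rho=(1+\eta)s^{-1+3\xi}$ at depth $m=s^c$. Put $\nu_0=\nu^\xi$ and $\nu_1=\lceil\nu^{1-\xi}\rceil$. For large $\nu$,
$$|S|=\nu_1^d\ge s^{1-\xi},\qquad \nu h=r\nu^5\le s^\xi.$$
Fix $\mu$. We verify Claim 4 with $\alpha=\rho$ and $\alpha'=\rho/2$.

**Scores.** Draw $G_1,\dots,G_m$ independently from $\mu$. At each seller $j$, independently share the zero string and form $S_j$ using $I(G_j)$. Let $b$ equal $1/2$ on $\bigcup_jS_j$ and zero elsewhere. Run the auction on $b$ with list $\Phi$, obtaining $X$. Define
$$\alpha_j(\Phi)=\mathbb E\,|X\cap S_j|/\nu_1^d.$$
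Hardwiring the graphs, bids and coins gives the random circuit that Claim 4 requires.

**Condition (i).** We have $\mathrm{LP}(b)=m\nu_1^d/2\ge m$, so the ratio guarantee applies. It says that the average score is at least $\rho$.

**Condition (ii).** Suppose $\chi_j(z)=1$ and $\alpha_j(\Phi)\ge\rho/2$. At seller $j$, share $z$ instead of zero, obtaining $S_j\subseteq T$. By Claim 3(b), the joint distribution of the market and $b$ is unchanged.

Let $b'$ equal $\mathbf 1_T$ at seller $j$ and agree with $b$ elsewhere. Let $X'$ be the set that the auction assigns to seller $j$ on $b'$. Coordinatewise,
$$\tfrac12\mathbf 1_{S_j}\le b'-b\le\mathbf 1_T.$$
Apply (2) to each realization of the market and the two bids, and average. For large $\nu$,
$$\mathbb E|X'\cap T|\ge\tfrac12\mathbb E|X\cap S_j|-2\eta\ge\tfrac14(1+\eta)s^{2\xi}-2\eta\ge\tfrac14s^{2\xi}.$$

The set $X'$ is feasible, so Claim 3(c) shows that $U(X')$ is independent in $G_j$. If $|U(X')|\le\nu^\xi$, the same claim gives
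$$|X'\cap T|\le\nu^{\xi d}+\nu h\le2s^\xi.$$
Since $|X'\cap T|\le s$ always, for large $\nu$,
$$\Pr\big[|U(X')|>\nu^\xi\big]\ge\frac{s^{2\xi}/4-2s^\xi}{s}\ge\frac1s.$$

Computing the sharing, $T$, $b'$, $X'$ and $U(X')$ does not use $I(G_j)$. Hardwire $\Phi$, $j$, $z$, and the best choice of the other sellers' graphs, their bids and all coins. The resulting circuit solves $G_j\sim\mu$ with probability at least $1/s$.

**Conclusion.** By Claim 4, polynomial-size circuits find an independent set larger than $\nu^\xi$ whenever one of size at least $\nu^{1-\xi}$ exists. Returning a single vertex when they fail approximates maximum independent set within $\nu^{1-\xi}$. That problem is NP-hard for every fixed $\xi>0$ [18]. Hence $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎

## Appendix C: Proof of Theorem 6

Suppose a truthful auction has ratio $\frac12+\epsilon$ at a constant depth. Here $|S|=m\in[(1-\xi)s,s]$, and $\nu h=rs/\nu\le\xi s$ for large $\nu$. The bid unit is $\beta=s^{-2}$. Fix $\mu$. We verify Claim 4 with $\alpha=\frac12+\epsilon$ and $\alpha'=\frac12+\frac\epsilon2$.

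**Scores.** Draw $G\sim\mu$, share zero, and form $S$ using $I(G)$. Let $b$ equal $\beta$ on $S$ and on all markers, and zero elsewhere. For the resulting allocation $X$, define
$$\alpha_j(\Phi)=\frac12\Big(\frac{\mathbb E|X\cap S|}{m}+\Pr[\text{marker }j\in X]\Big).$$

**Condition (i).** We have $\mathrm{LP}(b)=2mb_{\max}$, so the guarantee applies for large $\nu$. The average score equals $\mathbb E\,b(X)/\mathrm{LP}(b)$, which is at least $\alpha$.

**Condition (ii).** Suppose $\chi_j(z)=1$ and $\alpha_j(\Phi)\ge\alpha'$. Share $z$ instead of zero. By Claim 3(b), the joint distribution of $(G,b)$ is unchanged.

Let $b'$ equal $1$ on marker $j$, $1/s$ on $T$, and zero elsewhere. Let $X'$ be the allocation on $b'$. We have $b(X)\le2/s$ and $b(X')\ge0$. Thus (2) gives, for large $\nu$,
$$\mathbb E\,b'(X')\ge\mathbb E\,b'(X)-\frac2s\ge(1-\xi)(1+\epsilon)-\frac2s\ge1+5\xi.$$

If marker $j$ is absent from $X'$, then $b'(X')\le1$. If it is present, Claim 3(c) shows that $U=U(X'\cap\mathcal J)$ is independent. If also $|U|\le\xi\nu$, then $|X'\cap T|\le2\xi s$, so $b'(X')\le1+2\xi$. In every case $b'(X')\le2$.

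Hence, with probability at least $3\xi$, the set $U$ is independent and larger than $\xi\nu$. Its computation does not use $I(G)$. Hardwiring $\Phi$, $j$, $z$ and the best coins proves (ii).

**Conclusion.** Claim 4 gives polynomial-size circuits that solve all planted hypergraphs. Checking their output decides the NP-hard gap problem of [16]. ∎

## Appendix D: Proofs of Claims 7 and 8

**Claim 7.** Let $X$ consist of the trades in $A(b^+)$ with positive surplus. Then $b(X)\ge\mathrm{LP}(b)-Cb_{\max}$. Take a maximal family of disjoint subsets of $X$ that have size at most $2t$ and are not in $\mathcal D$.

This family has at most $C$ members. Otherwise, let $Z$ be the union of $C+1$ of them. It is feasible, so $\mathrm{LP}(\mathbf 1_Z)=|Z|$. By (1), $A(\mathbf 1_Z)$ omits at most $C$ elements of $Z$, and therefore contains a whole member. That member lies in $\mathcal D$, a contradiction.

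Delete the family from $X$, losing at most $2tC$ trades, and call the remainder $X'$. Every subset of $X'$ of size at most $2t$ lies in $\mathcal D$. Set $y_Y=1$ if $Y\subseteq X'$ and $y_Y=0$ otherwise. The matrix $(y_{Y\cup Z})$ is the outer product of a vector with itself, and $\mathbf 1_{X'}\in P$. So $\mathbf 1_{X'}\in R$. ∎

**Claim 8.** Let $W=\max_{Y\in\mathcal D}w(Y)$, so $W\ge w_{\max}$. Let $\theta$ be the maximum of $\min_{l\in Y}w_l$ over $Y\in\mathcal D$ with $|Y|=t+1$, or zero if there is no such set. Then $C\theta\le CW/(t+1)\le\epsilon W$. The set $H=\{l:w_l>\theta\}$ contains no member of $\mathcal D$ larger than $t$.

Fix $y\in\mathcal K$. Following [12], we show that its singleton coordinates on $H$ are the marginals of a distribution over $\mathcal D$. Define a linear functional $\Lambda$ on functions of $x\in\{0,1\}^H$ by $\Lambda(\prod_{l\in Z}x_l)=y_Z$. It vanishes on all multilinear monomials of degree above $t$, and on their multiples.

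For $Y\subseteq H$, let $g_Y$ be the multilinear indicator of the point $\mathbf 1_Y$, and let $\hat g_Y$ be its part of degree at most $t$. Positive semidefiniteness gives
$$\Lambda(g_Y)=\Lambda(g_Y^2)=\Lambda(\hat g_Y^2)\ge0.$$
These numbers sum to $\Lambda(1)=1$ and have marginals $\Lambda(x_l)=y_{\{l\}}$. Every monomial of $g_Y$ contains $Y$, so $\Lambda(g_Y)=0$ for $Y\notin\mathcal D$. This is the required distribution.

Put $w'_l=\min\{w_l,\theta\}$. The vector $w-w'$ is supported on $H$ and is at most $w$. Therefore
$$\sum_lw_ly_{\{l\}}\le W+\mathrm{LP}(w')\le W+w(A(w'))+C\theta\le(1+\epsilon)W+w(A(w')).$$
Return the heavier of $A(w')$ and the best member of $\mathcal D$. ∎

## Appendix E: Proof of Theorem 9

**Feasibility.** For $w\ge0$, the set $X$ of Claim 8 satisfies
$$w\cdot u\le w\cdot y^*+2\epsilon w_{\max}\le(2+3\epsilon)w(X).$$
So $\rho u$ can be decomposed. Step 5 preserves feasibility and makes the marginals exactly $\rho y^*$.

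**Incentives.** Let $v_i$ be cloud $i$'s reported vector of net values, so that $b=\sum_iv_i$. Let $R_{-i}\subseteq R$ be obtained by setting $y_Y=0$ whenever $Y$ contains a trade involving $i$. The VCG payment is
$$p_i=\max_{y\in R_{-i}}\Psi(y)-\big(\Psi(y^*)-v_i\cdot y^*\big).$$
The first term does not depend on $i$'s report. Cloud $i$'s expected utility is $\rho$ times the difference between $\Psi(y^*)$, evaluated with its true values, and that term. Since $R$ is independent of the reports, truthful reporting maximizes this utility. The maximum is nonnegative because $R_{-i}\subseteq R$.

**Surplus.** If $b_{\max}=0$, then $\mathrm{LP}(b)=0$ and $y^*=0$. Otherwise $b_{\max}\ge\beta$. The quadratic term of $\Psi$ is at most $\beta$, so Claim 7 gives
$$b\cdot y^*\ge\mathrm{LP}(b)-\big((2t+1)C+1\big)b_{\max}.$$
At the stated depth, this is at least $(1-\epsilon)\mathrm{LP}(b)$. Multiplying by $\rho$ gives the ratio.

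**Running time.** The convex body $\mathcal K$ has polynomial dimension and a polynomial-time separation oracle. For each $Z\in\mathcal D$, it contains the $0/1$ vector indicating the subsets of $Z$. Ordered by inclusion, these vectors form a triangular matrix with unit diagonal. They therefore span a full-dimensional simplex in the coordinates $\mathcal D\setminus\{\emptyset\}$. The same argument applies to the body defining $R_{-i}$, in its remaining coordinates.

The ellipsoid method [19] thus computes each maximum of $\Psi$ to within $2^{-j}$ in time polynomial in $j$ and the input length. Strong concavity of $\Psi$ on $R$ gives the same for $y^*$, and hence for each $p_i$.

To toss a coin of bias $y^*_l/u_l$ exactly, reveal the bits of a uniform random number and refine the bias until the comparison is decided, as in [13]. Precision $2^{-j}$ is needed with probability $O(2^{-j})$, so the expected time is polynomial. Each $\rho p_i$ lies in a known interval of polynomial length. The same method charges one of its two endpoints with exactly the required mean. ∎
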